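# Escape Times at Infinite Width: What Multi-Layer Neural Networks Can Begin to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory of the function space of neural networks (NNs) should say which functions training can find. We answer this question for the first phase of gradient flow on NNs of any fixed depth and unlimited width. All layers are trained together in the maximal-update scaling, and each hidden layer is much wider than the one below it. First, for every data distribution, we bound the time needed to beat the zero predictor from both sides, in terms of the correlation between the target and the best single neuron over a kernel fixed by the initialization. Second, on the Boolean cube we obtain an exact criterion. At depth two, the time is polynomial if and only if the target correlates with a rectified affine function. At every depth $L\ge3$, it is polynomial if and only if the target correlates with a rectified polynomial of constant degree. Third, we exhibit a target of polynomial three-level neural Hilbert ladder complexity on which training stalls for time $d^{\Omega(\log d)}$ at every depth. Finally, we prove an exponential gap in training time between the mean-field and maximal-update scalings.

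## 1 Introduction

The theory of wide NNs seeks a complexity measure of functions that accounts for approximation, generalization and training. For two layers, the Barron norm does all three. In particular, at infinite width a perturbed gradient flow minimizes the regularized risk in polynomial time (Wei et al., 2019). Unlimited width acts there as an exhaustive search over neurons, so statistical-query and cryptographic obstacles do not apply.

For deeper networks, Chen (2024) introduced the neural Hilbert ladder (NHL) spaces $\mathcal F^{(L)}$ and their complexities $\mathscr C^{(L)}$. These control approximation and generalization, and mean-field training traces out a path of ladders. That work left open both the long-time behavior of training when $L>2$ and the function space of the maximal-update scaling of Yang and Hu (2021). In particular, it did not determine whether a small NHL complexity makes a target easy to find.

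This leads to two questions:

- *Which targets can gradient flow begin to fit in polynomial time when the width is unlimited?*
- *How does the answer depend on the depth, and is it governed by the NHL complexity?*

We study the *escape time*, the least $T$ at which the risk is $1/T$ below that of the zero predictor. Polynomial escape time is thus a notion of weak learning. We establish the following:

i. *Characterization*: At every depth, the escape time is governed by the correlation of the target with one neuron over the initial kernels.

ii. *Depth separation*: A third layer can reduce the escape time from exponential to polynomial.

iii. *Depth saturation*: On the Boolean cube, all depths $L\ge3$ have polynomial escape time on exactly the same targets.

iv. *Insufficiency of NHL complexity*: Some targets with polynomial $\mathscr C^{(3)}$ have superpolynomial escape time at every depth.

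v. *Dependence on scaling*: The mean-field NHL dynamics can be exponentially slower than maximal-update training.

Section 3 states (i), and Sections 4 and 5 give its two halves. Section 6 derives (ii)–(iv), and Section 7 derives (v). Earlier work is discussed in Section 8.

## 2 Background

### 2.1 Basic Notations and Definitions

The input domain $\mathcal X$ is a finite subset of the unit sphere of $\mathbb R^{m_0}$, with a probability measure $\nu$. We write $\mathcal E_x$ for expectation under $\nu$, and $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. The target $y$ satisfies $\|y\|\le1$, and the risk is $\mathcal R(f)=\frac12\|f-y\|^2$.

We write $|\cdot|$ for other Euclidean or Hilbert norms, $\|\cdot\|_p$ for $L^p$ norms of random variables, and $\|\cdot\|_\kappa$ for the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$. Let $u_+=\max\{u,0\}$. The positive constants $c,C$ may change from line to line. They depend only on the depth and the activation function, and never on $\mathcal X$, $\nu$, $y$ or $m_0$.

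### 2.2 Multi-Layer NN and Gradient Flow (GF)

**Assumption 1.** The activation function is smooth, its derivatives of each order $\ge2$ are bounded, and
$$\sigma(u)=\int(u-s)_+\,\sigma''(s)\,ds,\qquad \int\sigma''=1,\qquad \int|s\,\sigma''(s)|\,ds<\infty .$$

Softplus, GELU and SiLU are examples. The assumption implies that $\sigma'(u)$, $\sigma(u)-u_+$ and $u\sigma'(u)-\sigma(u)$ are bounded.

An $L$-layer NN with hidden widths $m_1,\dots,m_{L-1}$ is defined by $\phi^{(0)}(x)=x$ and
$$\phi^{(l)}(x)=\frac1{\sqrt{m_l}}\Big(\sigma\big(w^{(l)}_i\cdot\phi^{(l-1)}(x)\big)\Big)_{i\le m_l},\qquad f_\theta(x)=\frac{a\cdot\phi^{(L-1)}(x)}{\sqrt{m_{L-1}}}.$$
All entries of $\theta=(w,a)$ start as independent standard Gaussians. They follow the GF of $\mathcal R(f_\theta)$ with respect to the norm
$$|\theta|^2=\frac{|a|^2}{m_{L-1}}+\sum_l\frac1{m_l}\sum_i|w_i^{(l)}|^2 .$$
This is the maximal-update scaling, in the form given for unequal widths by Yang et al. (2023).

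We fix $(\mathcal X,\nu,y)$ and let $m_l/m_{l-1}\to\infty$ for every $1\le l\le L-1$. *With high probability (w.h.p.)* means with probability tending to one along every such sequence of widths.

Write $f_t=f_{\theta_t}$, and let $\ell_t=\int_0^t|\dot\theta_s|\,ds$ be the path length. The Cauchy–Schwarz inequality gives
$$|\theta_t-\theta_0|^2\le\ell_t^2\le t\,\big(\mathcal R(f_0)-\mathcal R(f_t)\big).\tag{1}$$

### 2.3 Neural Hilbert Ladders and the Initial Kernels

An NHL is a sequence of RKHSs, starting from the linear functions. Each kernel has the form $\int\sigma(h(x))\sigma(h(x'))\,\mu(dh)$ for a freely chosen probability measure $\mu$ on the preceding space. We need one fact from Chen (2024): under ReLU, the complexity $\mathscr C^{(L)}$ of an $L$-layer NN is at most the product of the Frobenius norms of its layers.

Random initialization selects the *conjugate kernels* of Daniely et al. (2016):
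$$\kappa^{(0)}(x,x')=x\cdot x',\qquad \kappa^{(l)}(x,x')=\mathbb E\big[\sigma(\chi(x))\sigma(\chi(x'))\big],$$
where $\chi$ is a centered Gaussian field with covariance $\kappa^{(l-1)}$. Each is a positive constant on the diagonal. We also set
$$\bar\kappa=\big(1+\kappa^{(0)}+\dots+\kappa^{(L-2)}\big)^2 .$$

## 3 Escape Time and Neuron Correlation

**Definition 2.** The *escape time* $T_L(y)$ is the infimum of those $T\ge1$ for which, w.h.p., $\mathcal R(f_T)\le\mathcal R(0)-1/T$. The *neuron correlation* of $y$ over a kernel $\kappa$ is
$$\gamma(\kappa)=\sup_{\|h\|_\kappa\le1}|\langle y,h_+\rangle_\nu| .$$

Our main result relates these two quantities.

**Theorem 3.** *For every $L\ge2$,*
$$c\,\gamma(\bar\kappa)^{-c}\ \le\ T_L(y)\ \le\ C\,\gamma(\kappa^{(L-2)})^{-5}.$$

Thus, although every layer is trained, leaving the initial plateau amounts to a search for one neuron over a fixed kernel.

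### 3.1 The Associated Function Space

Let $\|f\|_{\mathcal B(\kappa)}$ be the least total variation of a signed measure $\mu$ on $\{\|h\|_\kappa\le1\}$ such that $f=\int h_+\,\mu(dh)$. This is the ReLU complexity of a ladder in which only the last measure may be chosen. For labels $y:\mathcal X\to\{\pm1\}$, define
$$\mathscr M_\kappa(y)=\inf\{\|f\|_{\mathcal B(\kappa)}:\ yf\ge1\text{ on }\mathcal X\}.$$
The minimax theorem gives $\min_\nu\gamma(\kappa)=1/\mathscr M_\kappa(y)$, and hence:

**Corollary 4.** $\ c\,\mathscr M_{\bar\kappa}(y)^c\le\sup_\nu T_L(y)\le C\,\mathscr M_{\kappa^{(L-2)}}(y)^5$.

## 4 Escape from the Plateau

The upper bound in Theorem 3 follows from the next result.

**Theorem 5.** *Let $0<\gamma\le\gamma(\kappa^{(L-2)})$ and $T=C\gamma^{-3}$. Then w.h.p. $\ell_T\ge c\gamma$ and $\mathcal R(f_T)\le\mathcal R(0)-c\gamma^5$.*

The proof is given in Appendix A. A fraction $e^{-O(1/\gamma^2)}$ of the neurons in the last hidden layer start out large and well aligned with the target. Unless the rest of the network moves first, these neurons grow at rate $\Omega(\gamma)$.

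## 5 Flatness near the Initialization

For $M\ge2$, let $\mathcal A(M)$ consist of the functions $\int e^{ih}\mu(dh)$, where $\mu$ is a complex measure of total variation at most $M$ supported on $\{\|h\|_{\bar\kappa}\le M\}$.

**Theorem 6.** *Let $0<r\le1/2$. W.h.p., for every $\theta$ with $|\theta-\theta_0|\le r$, the function $f_\theta$ is within $Cr^{5/2}$ of $\mathcal A(r^{-C})$ in $L^2(\nu)$, and*
$$\mathcal R(f_\theta)\ge\mathcal R(0)-Cr^{5/2}-r^{-C_0}\gamma(\bar\kappa),\tag{2}$$
*where $C_0$ depends only on $\sigma$ and $L$.*

The proof is given in Appendix B. The displacement $\theta-\theta_0$ may depend on the initialization in any way, and it may be concentrated on very few neurons. What matters is that the exponent $5/2$ exceeds $2$. Informally, one new neuron has an effect of order $r^2$, whereas one new neuron feeding another has an effect of higher order.

To deduce the lower bound in Theorem 3, take a small positive $\varepsilon\ge\gamma(\bar\kappa)$ and put $r=\varepsilon^{1/(C_0+3)}$. Inside the ball of radius $r$, the risk is at least $\mathcal R(0)-Cr^{5/2}$. Since $f_0\to0$, inequality (1) shows that the flow needs time $cr^{-1/2}$ to leave this ball. Hence $T_L\ge cr^{-1/2}$. If $\gamma(\bar\kappa)$ is not small, the bound follows from $T_L\ge1$.

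Together, Theorems 5 and 6 show that polynomially many samples suffice to escape.

**Corollary 7.** *Suppose $|y|\le1$ and $\gamma=\gamma(\kappa^{(L-2)})>0$. Draw $n\ge C\gamma^{-C}$ independent inputs from $\nu$. With probability at least $0.9$ over the sample, the following holds w.h.p. Before time $C\gamma^{-3}$, GF on the empirical risk reaches a function whose population risk is at most $\mathcal R(0)-c\gamma^{15}$.*

## 6 Effect of Depth

Now let $\nu$ be uniform on $\{\pm1\}^d$, embedded in the sphere by $x\mapsto(1,x)/\sqrt{d+1}$. Define
$$\gamma_k=\sup\{|\langle y,p_+\rangle_\nu|:\ \deg p\le k,\ \|p\|\le1\}.$$

**Theorem 8.** *For $L\ge3$ and $1\le k\le d/2-2$,*
$$c\,\min\Big\{\gamma_k^{-1},\tbinom d{k+1}\Big\}^{c}\le T_L(y)\le C_k\,d^{C_k}\gamma_k^{-5},$$
*where $C_k$ depends on $k$, $\sigma$ and $L$. For $L=2$, we have $c\gamma_1^{-1}\le T_2(y)\le Cd^{5/2}\gamma_1^{-5}$. Consequently, for any sequence of targets indexed by $d$:*

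*(a) $T_2\le d^{O(1)}$ if and only if $\gamma_1\ge d^{-O(1)}$.*

*(b) For each $L\ge3$, $T_L\le d^{O(1)}$ if and only if $\gamma_k\ge d^{-O(1)}$ for some constant $k$.*

The proof is given in Appendix C.1. The condition in (b) involves neither the depth nor the activation function.

Our examples are generalized inner products. Split the first $d-1$ bits into $B=\lfloor(d-1)/(k+1)\rfloor$ blocks of size $k+1$, ignoring any remainder. Let $z_b$ be the indicator that all bits of block $b$ equal $1$, and put
$$y^{[k]}(x)=(-1)^{(x_d)_++z_1+\dots+z_B}.$$

**Lemma 9.** *The target $y^{[k]}$ has mean zero and satisfies $\gamma_k\le2\exp(-B/4^{k+1})$ and $\gamma_{k+1}\ge c/d^2$. It is a three-layer ReLU NN with $O(d)$ neurons and weights $O(d^2)$. In particular, $\mathscr C^{(3)}(y^{[k]})\le d^{O(1)}$, uniformly in $k$.*

This is proved in Appendix C.2. Since $\sigma(\lambda u)/\lambda=u_++O(1/\lambda)$, an NN of the same size with activation $\sigma$ and weights $(d/\varepsilon)^{O(1)}$ approximates $y^{[k]}$ within $\varepsilon$.

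### 6.1 Example 1: Inner Product

Taking $k=1$ gives (ii).

**Corollary 10.** *$T_2(y^{[1]})\ge e^{\Omega(d)}$, whereas $T_L(y^{[1]})\le d^{O(1)}$ for every $L\ge3$.*

### 6.2 Example 2: Logarithmic Block Size

For $k=\lfloor\frac14\log_2d\rfloor$, Lemma 9 gives $\gamma_k\le\exp(-\Omega(\sqrt d/\log d))$, while $\binom d{k+1}=d^{\Omega(\log d)}$. This gives (iv).

**Corollary 11.** *For this $k$, we have $\mathscr C^{(3)}(y^{[k]})\le d^{O(1)}$, but $T_L(y^{[k]})\ge d^{\Omega(\log d)}$ for every fixed $L\ge2$.*

This bound requires no hardness assumption and no gradient noise. Nothing similar can happen at the second level. A Boolean target of polynomial Barron norm has $\gamma_1\ge d^{-O(1)}$, so its escape time is polynomial at every depth.

## 7 Mean-Field NHL Dynamics

In Chen (2024), the hidden-to-hidden weights carry a factor $1/m$, so their initial values disappear in the limit. The limit is a GF in $L^2$ of random variables $Z_t$, $\Xi_t^{(1)},\dots,\Xi_t^{(L-2)}$ and $A_t$. These represent the input, middle and output weights, and $\Xi_0^{(l)}=0$.

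We take $Z_0$ standard Gaussian and $A_0$ centered with $|A_0|\le1$, with no biases beyond the constant input coordinate. Let $T_L^{\rm MF}$ be the escape time of this dynamics on the cube.

**Theorem 12.** *If $\mathcal E_x\{y\}=0$, then $T_L^{\rm MF}(y)\ge c\,d^{-C}\gamma_1^{-c}$ for every $L\ge2$.*

The proof is given in Appendix D. On $y^{[1]}$, the mean-field dynamics therefore needs exponential time at every depth, while three layers in the maximal-update scaling need only polynomial time. This verifies (v).

## 8 Related Works

**Convergence at infinite width.** Chizat and Bach (2018) showed that homogeneity lets a small mass of well-placed neurons grow and carry a two-layer NN away from a stationary point. Wei et al. (2019) obtained polynomial time by continually adding neurons. Theorem 5 makes this mechanism quantitative for an unmodified flow with moving lower layers. Its monotone ratio is related to the normalized margin of Lyu and Li (2020). The convergence theorems for deep mean-field models of Nguyen and Pham (2020) and Fang et al. (2021) give no rates. That deep mean-field models can be stationary at initialization was observed by Hajjar et al. (2021).

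**Maximal-update scaling.** Chen et al. (2026) studied three-layer NNs with a frozen first layer. They proved convergence on finite training sets and introduced spaces of the type $\mathcal B(\kappa)$. Theorem 3 shows that such spaces govern the escape time even when all layers are trained. Altrock and Dereich (2026) represent the maximal-update limit through isonormal maps and their adjoints. Our Gaussian ladders use only the forward maps, but cover every point near the initialization.

**Lower bounds for training.** Abbe et al. (2022a) characterized, generically, the sparse targets that two-layer mean-field NNs learn in dimension-free time. Abbe et al. (2022b) showed that noisy gradient descent on NNs of polynomial size requires alignment with a *typical* initial neuron. In our setting, the *best* neuron decides. Malach et al. (2021) showed, under regularity conditions, that learnability by deep NNs requires weak approximability by three-layer NNs. Wojtowytsch and E (2020) used inequality (1) for targets that are hard to approximate. The target in Corollary 11 is itself a small three-layer NN, so neither of the last two arguments applies to it.

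**Depth separation with optimization.** Safran and Lee (2022), Ren et al. (2023, 2026), Nichani et al. (2023) and Daniely (2026) achieve small error on particular hierarchical families, using adapted architectures or training schemes. Our upper bound has a weaker conclusion, but the criterion is necessary and sufficient for all targets under plain GF. It leaves room for depth to help after the plateau.

**Tools.** The hardness of generalized inner products for low-degree threshold circuits is due to Babai et al. (1992) and Håstad and Goldmann (1991). The uniform Gaussianity of projections used in Lemma 13 is in the spirit of Bickel et al. (2018). Standard concentration facts can be found in Vershynin (2018).

## 9 Conclusions

Unlimited width lets GF search exhaustively over one neuron, but not over a composition of neurons. As a result, the start of training is governed by a ladder with a single free level. On the cube, the class of targets with polynomial escape time grows from depth two to depth three and then stops growing. It omits some targets of polynomial complexity in $\mathcal F^{(3)}$.

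There are three main limitations. Our upper bounds give weak learning only, and their proof uses exponentially many neurons. Our limit requires diverging ratios of consecutive widths, and we have not proved the results for equal widths. Finally, Assumption 1 excludes ReLU itself. A natural next question is whether later plateaus obey a similar criterion, with the learned kernels replacing the initial ones.

## Appendix A. Supplementary Materials for Section 4

### A.1 Preliminaries

The sample covariance of $n$ standard Gaussian vectors in $\mathbb R^p$ tends to the identity in operator norm as $n/p\to\infty$. Hence, w.h.p., throughout the ball $|\theta-\theta_0|\le1$, each weight matrix divided by $\sqrt{m_l}$ has operator norm at most $3$, and $|a|\le3\sqrt{m_{L-1}}$.

By induction on $l$, the quantities $\phi^{(l)}(x)$ and $f_\theta(x)$ are then bounded by $C$ and $C$-Lipschitz in $\theta$ on that ball. At initialization, the law of large numbers gives $\phi^{(l)}(x)\cdot\phi^{(l)}(x')\to\kappa^{(l)}(x,x')$ and $f_0\to0$ in probability.

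### A.2 Proof of Theorem 5

Write $\phi_t$ for $\phi^{(L-2)}$ at time $t$, and $(a_i,w_i)$ for the parameters of the last hidden layer. Note that $\gamma\le C$.

Choose $h=\sum_xb_x\kappa^{(L-2)}(x,\cdot)$ of unit RKHS norm with $|\langle y,h_+\rangle_\nu|\ge\gamma$. By the symmetry $(y,a)\mapsto(-y,-a)$, we may assume that this inner product is positive. Let $v$ be the normalization of $\sum_xb_x\phi_0(x)$. It is independent of the initial $(a_i,w_i)$, and w.h.p.
$$\langle y-f_0,(v\cdot\phi_0)_+\rangle_\nu\ge\gamma/2 .\tag{3}$$

**Seeds.** Let $K=C_1/\gamma$ with $C_1$ large. Let $S$ be the set of neurons for which the initial values of $a_i$ and $v\cdot w_i$ both lie in $[K,2K]$. W.h.p., $S$ contains a fraction at least $e^{-CK^2}$ of the layer.

Let $g_i$ be the component of the initial $w_i$ orthogonal to $v$. Given the lower layers, the $g_i$ are independent of $S$. Since $|S|/m_{L-2}\to\infty$, w.h.p.
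$$\frac1{|S|}\sum_{i\in S}(g_i\cdot\xi)^2\le2|\xi|^2\qquad\text{for all }\xi .\tag{4}$$

Suppose, for contradiction, that $\ell_T\le c_1\gamma\le1$, with $c_1$ small. Then $|\dot\phi_t(x)|+|\dot f_t(x)|\le C|\dot\theta_t|$ on $[0,T]$. By (4) and Markov's inequality, at least half of the neurons in $S$ satisfy
$$\|g_i\cdot\phi_0\|+\int_0^T\|g_i\cdot\dot\phi_t\|\,dt\le C.\tag{5}$$
In particular, these neurons have $\|g_i\cdot\phi_t\|\le C$ on $[0,T]$.

**Growth of one seed.** Fix such a neuron and drop its index. Put $u=w-g$, $z=(a,u)$ and $N=|z|^2$. Then $\dot z=\nabla\Phi_t(z)$, where
$$\Phi_t(z)=a\,\big\langle y-f_t,\ \sigma((u+g)\cdot\phi_t)\big\rangle_\nu .$$
We have $\dot N=2z\cdot\nabla\Phi_t$, and $s\sigma'(s)-\sigma(s)$ is bounded. Therefore, whenever $N\ge1$,
$$|\dot N-4\Phi_t|\le C\sqrt N,\qquad |\partial_t\Phi_t|\le CN|\dot\theta_t|+C\sqrt N\,\|g\cdot\dot\phi_t\|.\tag{6}$$

Let $\Gamma=\Phi_t/N$. Initially $u=bv$ with $a,b\in[K,2K]$, so $ab/N\ge2/5$. By (3) and the boundedness of $\sigma(s)-s_+$,
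$$\Gamma_0\ge\gamma/5-C/K\ge\gamma/6 .$$
As long as $\Gamma\ge\gamma/8$ and $N\ge K^2$, inequality (6) gives $\dot N\ge\gamma N/4$. Using $|\nabla\Phi_t|^2\ge\dot N^2/(4N)$, we also get
$$\dot\Gamma=\frac{\partial_t\Phi_t}N+\frac{|\nabla\Phi_t|^2}N-\frac{\Phi_t\dot N}{N^2}\ \ge\ \frac{\partial_t\Phi_t}N+\frac{\dot N(\dot N-4\Phi_t)}{4N^2}\ \ge\ \frac{\partial_t\Phi_t}N-\frac{C\dot N}{N^{3/2}} .$$
By (5) and (6), the total decrease of $\Gamma$ is at most $C\ell_T+C/K$. This is less than $\gamma/24$ for suitable $c_1$ and $C_1$. Both conditions therefore persist on $[0,T]$, and $N_T\ge N_0e^{\gamma T/4}$.

**Conclusion.** Summing over these neurons gives
$$|\theta_T-\theta_0|^2\ge\tfrac12e^{-CK^2}K^2\big(e^{\gamma T/8}-1\big)^2 .$$
The right side exceeds $1$ when $T$ is a large multiple of $K^2/\gamma$, a contradiction. Hence $\ell_T>c_1\gamma$. The risk bound follows from (1) and $f_0\to0$. ∎

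## Appendix B. Supplementary Materials for Section 5

### B.1 Reduction to a Gaussian Ladder

An *$r$-perturbed Gaussian ladder* consists of $V_0=\mathbb R^{m_0}$, spaces $V_l=L^2(\Omega_l)$ over probability spaces $\Omega_1,\dots,\Omega_{L-1}$, and the following data:

- isonormal maps $\mathcal G_l:V_{l-1}\to V_l$, that is, linear isometries whose values are centered jointly Gaussian variables;
- $V_{l-1}$-valued random variables $u_l$ on $\Omega_l$ with $\mathbb E|u_l|^2\le r^2$;
- on $\Omega_{L-1}$, a standard Gaussian $a$ independent of $\mathcal G_{L-1}$, and a variable $\alpha$ with $\|\alpha\|_2\le r$.

No independence is assumed of $u_l$ or $\alpha$. The features and the output are
$$\psi_0(x)=x,\qquad\psi_l=\sigma\big(\mathcal G_l\psi_{l-1}+\langle u_l,\psi_{l-1}\rangle\big),\qquad f=\mathbb E[(a+\alpha)\psi_{L-1}].$$
Setting every $u_l=0$ defines features $\psi_l^0$, whose kernel is $\kappa^{(l)}$.

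**Lemma 13.** *Fix $\delta>0$. W.h.p., every $f_\theta$ with $|\theta-\theta_0|\le r$ is uniformly within $\delta$ of the output of an $r$-perturbed Gaussian ladder.*

*Proof.* Consider $n$ standard Gaussian vectors in $\mathbb R^p$ with $n/p\to\infty$. By the Vapnik–Chervonenkis theorem, their empirical measure approaches the Gaussian measure uniformly over half-spaces. Their sample covariance also converges. Along any sequence of subspaces of a fixed dimension, the projected empirical measures therefore converge weakly, by the Cramér–Wold theorem, and so do their second moments. Hence their $W_2$ distance to the standard Gaussian tends to zero in probability, uniformly over subspaces of bounded dimension.

Now fix $\theta$. Suppose $\mathbb R^{m_{l-1}}$ has been embedded isometrically in $V_{l-1}$ so that $|\phi^{(l-1)}(x)-\psi_{l-1}(x)|=o(1)$. Let $E$ be the span of the $|\mathcal X|$ vectors $\phi^{(l-1)}(x)$.

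Couple a uniform index $I\le m_l$ with a standard Gaussian vector in $E$, so that this vector is $o(1)$-close in $L^2$ to the projection on $E$ of the initial $w^{(l)}_I$. Extend it to an isonormal map $\mathcal G_l$ on $V_{l-1}$ using independent randomness. Let $u_l$ be the displacement of $w_I^{(l)}$, and embed $\mathbb R^{m_l}$ in $V_l$ by $\xi\mapsto\sqrt{m_l}\,\xi_I$. Since $\sigma$ is Lipschitz, $|\phi^{(l)}(x)-\psi_l(x)|=o(1)$.

In the last hidden layer, include the initial $a_I$ as one more Gaussian coordinate, and let $\alpha$ be its displacement. All errors are uniform in $\theta$. ∎

### B.2 Simple Functions

Call $F:\mathcal X\to\mathbb C$ *simple* if $|F|\le C$ and, for every $\varepsilon\le1/2$, it is within $\varepsilon$ of $\mathcal A(\varepsilon^{-C})$ in $L^2(\nu)$. Call a Hilbert-valued map $\Psi$ *simple* if $\langle v,\Psi(\cdot)\rangle$ is simple, uniformly over $|v|\le1$. The rules below change $C$ in a controlled way, and we apply them a bounded number of times.

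**(S1) Algebra.** Sums, products and bounded multiples of simple functions are simple, and so are averages of uniformly simple functions. This holds because $\mathcal A(M)$ is convex and closed, its elements are bounded by $M$, and $\mathcal A(M)\mathcal A(M')\subset\mathcal A(MM')$.

**(S2) Lipschitz functions.** Let $H$ be bounded by $R$ and $R$-Lipschitz on $[-R,R]^2$. Extend it periodically by reflection and take a Fejér mean. This gives a trigonometric polynomial that is bounded by $R$ everywhere and within $\varepsilon$ of $H$ on the square. Its frequencies and the sum of its absolute coefficients are at most $\mathrm{poly}(R/\varepsilon)$.

In particular, an $R$-Lipschitz function of $h$, bounded by $R$, is within $\varepsilon$ of $\mathcal A(\mathrm{poly}(R/\varepsilon))$ whenever $\|h\|_{\bar\kappa}\le R$. For $l\le L-2$, the kernel $\bar\kappa$ dominates $1$, $\kappa^{(l)}$ and $(\kappa^{(l)})^2$ in the positive semi-definite order. Thus, for every vector $w$ and orthogonal projection $P$,
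$$\|\langle w,\psi_l^0\rangle\|_{\bar\kappa}\le|w|,\qquad\big\||P\psi_l^0|^2\big\|_{\bar\kappa}\le\sqrt{\operatorname{rank}P}.\tag{7}$$

**(S3) Sections.** If $|\Psi|\le C$ and the sections $\langle\Psi(x'),\Psi(\cdot)\rangle$ are uniformly simple, then $\Psi$ is simple. To see this, let $\Sigma=\mathcal E_x\{\Psi\otimes\Psi\}$ and $w=(\Sigma+\varepsilon^2)^{-1}v$. Then $\|\langle v-\Sigma w,\Psi\rangle\|\le\varepsilon/2$. Moreover, $\langle\Sigma w,\Psi\rangle$ is an average of sections with coefficients $\langle w,\Psi(x')\rangle=O(\varepsilon^{-2})$. It follows from (S1) that tensor products of simple maps are simple.

### B.3 One Perturbed Layer

Write $\chi_l=\mathcal G_l\psi^0_{l-1}$ and $s_l=\langle u_l,\psi^0_{l-1}\rangle$. The next lemma handles the arbitrary dependence of $u_l$ on the Gaussian field.

**Lemma 14.** *The map $\sigma(\chi_l+s_l):\mathcal X\to V_l$ and the function $\mathbb E[\sigma(\chi_l)\sigma(\chi_l+s_l)]$ are simple.*

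*Proof.* Drop the indices, and work in the span of the vectors $\psi(x)=\psi^0_{l-1}(x)$. There, $\chi=\langle g,\psi\rangle$ for a standard Gaussian vector $g$.

*Step 1: phases.* Suppose $R\ge1$, $|\omega|\le R$, $|u|\le R$ almost surely, and $\|v\|_2\le1$. We claim that
$$F=\mathbb E\big[v\,e^{i\langle\omega g+u,\psi\rangle}\big]$$
is within $C\varepsilon$ of $\mathcal A(\mathrm{poly}(R/\varepsilon))$.

Let $P_N$ project onto the top $N$ eigenvectors of $\mathcal E_x\{\psi\otimes\psi\}$, or onto the whole space if there are fewer. This operator has trace at most $C$, so
$$\|\langle w,(I-P_N)\psi\rangle\|\le C|w|/\sqrt N.\tag{8}$$
Take $N=\lceil R^2/\varepsilon^2\rceil$. Let $\mathcal N$ be an $\varepsilon$-net of the radius-$R$ ball in the range of $P_N$, with $\log|\mathcal N|\le N\log(3R/\varepsilon)$. By (8), rounding $P_Nu$ to the net changes $F$ by at most $C\varepsilon$. We may thus assume $u\in\mathcal N$.

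Next let $Q=P_{N'}$, with $N'=\lceil R^2\varepsilon^{-2}\log(2|\mathcal N|)\rceil$. For a deterministic $\zeta$ with $\|\zeta\|\le1$ and for $w\in\mathcal N$, put
$$Z_w=\mathcal E_x\{\zeta\,e^{i\langle\omega g+w,\psi\rangle}\}.$$
By (8), $Z_w$ is $CR/\sqrt{N'}$-Lipschitz in $(I-Q)g$. Gaussian concentration conditional on $Qg$, followed by a union bound, gives
$$\Big\|\max_{w\in\mathcal N}\big|Z_w-\mathbb E[Z_w\mid Qg]\big|\Big\|_2\le C\varepsilon .$$
Evaluate at $w=u$, multiply by $v$, take expectations, and take the supremum over $\zeta$. This shows that $F$ is within $C\varepsilon$ of
$$\mathbb E\big[v\,e^{i\langle\omega Qg+u,\psi\rangle}\big]\cdot\exp\Big(-\tfrac{\omega^2}2\big(|\psi|^2-|Q\psi|^2\big)\Big).$$
In the first factor, discard the event $|Qg|>\sqrt{N'}/\varepsilon$, at a cost of at most $\varepsilon$. By (7), what remains belongs to $\mathcal A(\mathrm{poly}(R/\varepsilon))$. Since $|\psi|$ is constant, (7) and (S2) handle the second factor. This proves the claim.

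*Step 2: large displacements.* We must approximate $\mathbb E[v\sigma(\chi+s)]$, for $\|v\|_2\le1$, and $\mathbb E[\sigma(\chi)\sigma(\chi+s)]$. Set $R=\varepsilon^{-2}$ and $U=\{|u|>R\}$. Then $\mathbb P(U)\le R^{-2}$, so $\|(1+|\chi|)1_U\|_2\le C\varepsilon$.

The contribution of $U$ to the second expectation is therefore $O(\varepsilon)$. Its contribution to the first is
$$\mathbb E\big[1_U\,v\,|u|\,\langle u/|u|,\psi\rangle_+\big]+O(\varepsilon).$$
The main term is simple by (S1) and (S2), because $\mathbb E[|v||u|]\le1$.

*Step 3: small displacements.* Outside $U$ we have $|s|\le CR$. By (S2), replace $\sigma(\chi+s)$ and $\sigma(\chi)\sigma(\chi+s)$ by trigonometric polynomials in $(\chi,s)$ that are accurate to $\varepsilon$ when $|\chi|\le R$. The Gaussian tail $|\chi|>R$ contributes $O(\varepsilon)$. Finally, apply Step 1 to each term, with $u$ set to zero on $U$, with $1_{U^c}$ absorbed in $v$, and with a polynomially smaller error. ∎

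### B.4 Proof of Theorem 6

By Lemma 13, it suffices to consider an $r$-perturbed Gaussian ladder. Define $\Delta_0=0$ and
$$e_l=\mathcal G_l\Delta_{l-1},\qquad\Delta_l=\sigma(\chi_l+s_l)-\sigma(\chi_l)+\sigma'(\chi_l)e_l .$$
This keeps each layer's own displacement nonlinear, and linearizes only the effect of the lower layers.

**Accuracy.** Let $\hat\Delta_l=\psi_l-\psi_l^0$. We claim that, for every $x$,
$$|\Delta_l|+|\hat\Delta_l|\le Cr,\qquad|\hat\Delta_l-\Delta_l|\le Cr^{3/2}.\tag{9}$$
The first bound follows by induction, since $\sigma$ is Lipschitz.

For the second, the induction hypothesis shows that the pre-activation of layer $l$ is within $Cr^{3/2}$ of $\chi_l+s_l+e_l$ in $L^2(\Omega_l)$. Being bounded and Lipschitz, $\sigma'$ is $\frac12$-Hölder. Hence
$$|\sigma(\chi+s+e)-\sigma(\chi+s)-\sigma'(\chi)e|\le C|e|\,(|s|+|e|)^{1/2}.$$
Since $e_l$ is Gaussian, $\|e_l\|_4\le Cr$. The right side therefore has $L^2$ norm at most $Cr^{3/2}$, which proves (9).

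**Simplicity.** We show by induction that $\Delta_l$ and $D_l(x)=\langle\psi_l^0(x),\Delta_l(x)\rangle$ are simple. Suppose this holds for $l-1$, and let $\beta$ be $\sigma'$ or $\sigma''$.

Put $x_1=x$, fix $x_2=x'$, and let $H(t_1,t_2)=\beta(t_1)\beta(t_2)$, evaluated at $t_j=\chi_l(x_j)$. Gaussian integration by parts gives
$$\mathbb E[e_l(x_1)e_l(x_2)H]=\langle\Delta_{l-1}(x_1),\Delta_{l-1}(x_2)\rangle\,\mathbb EH+\sum_{j,k=1}^2c_{1j}\,c_{2k}\,\mathbb E[\partial_j\partial_kH],$$
where $c_{jk}=\langle\Delta_{l-1}(x_j),\psi^0_{l-1}(x_k)\rangle$. Every factor on the right is a simple function of $x$:

- The first inner product, $c_{11}=D_{l-1}$ and $c_{12}$ are simple by induction.
- $c_{21}$ is simple by (7) and (S2), and $c_{22}$ is constant.
- The expectations are Lipschitz functions of $\kappa^{(l-1)}(x,x')$. Indeed, differentiating in the covariance applies $\partial_1\partial_2$ to the integrand, and its derivatives are bounded.

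By (S3), the map $\beta(\chi_l)e_l$ is simple. The third observation shows that $\beta(\chi_l)$ is simple too. Lemma 14, applied with the given $u_l$ and with $u_l=0$, now shows that $\Delta_l$ is simple.

Another integration by parts gives
$$D_l=\mathbb E[\sigma(\chi_l)\sigma(\chi_l+s_l)]-\mathbb E[\sigma(\chi_l)^2]+\mathbb E[(\sigma\sigma')'(\chi_l)]\,D_{l-1}.$$
The last two expectations do not depend on $x$, so $D_l$ is simple.

**Output layer.** Drop the index $L-1$. Put $\hat e=\mathcal G\hat\Delta_{L-2}$ and $s'=\langle u,\hat\Delta_{L-2}\rangle$, so that $\psi_{L-1}=\sigma(\chi+\hat e+s+s')$ and $\|s'\|_2\le Cr^2$. Since $\sigma'$ and $\sigma''$ are $\frac12$-Hölder,
$$\psi_{L-1}=\sigma(\chi+s)+\sigma(\chi+\hat e)-\sigma(\chi)+\sigma''(\chi)\hat es+\sigma'(\chi)s'+\mathrm{err},$$
$$|\mathrm{err}|\le C\big(|s'|+|\hat es|\big)\big(|\hat e|+|s|+|s'|\big)^{1/2}.$$
Hölder's inequality, with exponents $(4,2,4)$ and $(8,8,2,4)$ for the two terms, gives $\mathbb E|a\cdot\mathrm{err}|\le Cr^{5/2}$.

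Because $a$ is independent of $\mathcal G$, we have $\mathbb E[a\sigma(\chi+\hat e)]=\mathbb E[a\sigma(\chi)]=0$. Now use (9) to replace each $\hat\Delta$ by $\Delta$, both in the remaining terms and in $\mathbb E[\alpha\psi_{L-1}]$. We obtain
$$\begin{aligned}f={}&\langle a+\alpha,\sigma(\chi+s)\rangle+\langle\alpha,\sigma'(\chi)e\rangle\\&+\big\langle u,\ a\sigma''(\chi)e\otimes\psi^0_{L-2}\big\rangle+\big\langle u,\ a\sigma'(\chi)\otimes\Delta_{L-2}\big\rangle+O(r^{5/2}),\end{aligned}$$
where $u$ is viewed as an element of $V_{L-1}\otimes V_{L-2}$. Multiplication by the independent variable $a$ leaves sections unchanged. All four terms are therefore simple. Taking $\varepsilon=r^3$ proves the first assertion.

**Risk.** For $|t|\le b$, Taylor's formula gives
$$e^{it}=e^{-ib}\big(1+i(t+b)_+\big)-\int_{-b}^be^{is}(t-s)_+\,ds.\tag{10}$$
If $\|h\|_{\bar\kappa}\le M$, then $|h|\le CM$, so (10) yields $|\langle y,e^{ih}\rangle_\nu|\le CM^2\gamma(\bar\kappa)$. Thus $|\langle y,F\rangle_\nu|\le CM^3\gamma(\bar\kappa)$ for $F\in\mathcal A(M)$. Since $\mathcal R(0)-\mathcal R(f)\le\langle y,f\rangle_\nu$, inequality (2) follows. ∎

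### B.5 Proof of Corollary 7

Let $\hat\nu$ be the empirical measure. With probability at least $0.95$, its neuron correlation is at least $\gamma/2$, by Chebyshev's inequality applied to an optimal $h$.

Take $T=C\gamma^{-3}$ from Theorem 5, and stop the flow when its path length reaches $r=c_2T^{-2}$, with $c_2$ small. This happens before time $T$. By (1), the empirical risk has then fallen by at least $r^2/T$.

Apply Theorem 6 with the measure $(\nu+\hat\nu)/2$. Taking real parts gives a real $F\in\mathcal A(M)$, with $M=r^{-C}$, that is within $Cr^{5/2}$ of the stopped network under both measures. Note that $F^2\in\mathcal A(M^2)$.

By symmetrization and contraction over RKHS balls, with probability at least $0.95$ the empirical and population means of $\frac12F^2-yF$ differ by at most $CM^4/\sqrt n$, uniformly over such $F$. The population gain is therefore at least
$$r^2/T-Cr^{5/2}-CM^4/\sqrt n\ \ge\ r^2/(2T)\ \ge\ c\gamma^{15}.\qquad∎$$

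## Appendix C. Supplementary Materials for Section 6

### C.1 Proof of Theorem 8

Put $\rho=(1+x\cdot x')/(d+1)$. By the Hermite expansion of $\sigma$ and induction, each $\kappa^{(l)}$ has the form $\sum_qb_q\rho^q$, with $b_q\ge0$ independent of $d$. The same holds for $\bar\kappa$. For $l\ge1$, infinitely many $b_q$ are positive, because $\sigma$ is not a polynomial.

For such a kernel, a monomial $x^S$ with $|S|=j$ is an eigenfunction, with eigenvalue
$$\lambda_j=\sum_qb_q\,\mathcal E_x\Big\{x^S\Big(\frac{1+\sum_ix_i}{d+1}\Big)^q\Big\}.$$
We use three properties of these eigenvalues.

1. The trace is at most $C$, so $\lambda_j\le C/\binom dj$.
2. We have $\lambda_{j+2}\le\lambda_j$. To compute $\lambda_j-\lambda_{j+2}$, insert the factor $1-x_ix_{i'}$ with $i,i'\notin S$. This deletes $x_i+x_{i'}$ from the sum and leaves a nonnegative expectation.
3. Keeping a single term of the expansion gives $\lambda_j\ge b_q(d+1)^{-q}$ for every $q\ge j$.

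By properties 1 and 2, any $h$ with $\|h\|_{\bar\kappa}\le1$ is within $C\binom d{k+1}^{-1/2}$ of its part of degree at most $k$. Hence
$$\gamma(\bar\kappa)\le C\gamma_k+C\tbinom d{k+1}^{-1/2}.$$
For $L\ge3$, choose $q\ge k$ with $b_q>0$ in $\kappa^{(L-2)}$. Property 3 gives $\gamma(\kappa^{(L-2)})\ge\sqrt{b_q}\,(d+1)^{-q/2}\gamma_k$. Theorem 3 now yields both bounds. For the necessity in (b), if $T_L\le d^A$, choose $k$ with $c(k+1)>A$.

For $L=2$, we have $\gamma(\kappa^{(0)})=\gamma_1/\sqrt{d+1}$, which gives the upper bound. Assumption 1 gives $|\langle y,\sigma(p)\rangle_\nu|\le C\gamma_1(1+\|p\|)$ for affine $p$. Hence $\langle y,f_\theta\rangle_\nu\le C\gamma_1$ whenever $|\theta-\theta_0|\le1$. By (1), $T_2\ge c/\gamma_1$. ∎

### C.2 Proof of Lemma 9

Write $y=y^{[k]}$. Flipping $x_d$ flips its sign, so its mean is zero.

Fix the bits outside the blocks. Arrange the others in $k+1$ columns $X_1,\dots,X_{k+1}$, each containing one bit of every block. A monomial of degree at most $k$ misses some column. So for any real $p$ of degree at most $k$, the function $e^{ip}$ is a product of $k+1$ unimodular factors, the $j$th of which does not depend on $X_j$.

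Following Babai et al. (1992), apply the Cauchy–Schwarz inequality once per column. With independent copies $X_j^0,X_j^1$, this gives
$$|\mathbb E[ye^{ip}]|^{2^{k+1}}\le\mathbb E\prod_{\epsilon\in\{0,1\}^{k+1}}y\big(X_1^{\epsilon_1},\dots,X_{k+1}^{\epsilon_{k+1}}\big)=(1-2^{-k})^B .$$
The equality holds because a block contributes $-1$ exactly when its two copies differ in every column. Thus $|\langle y,e^{ip}\rangle_\nu|\le\delta^2$, where $\delta=\exp(-B/4^{k+1})$.

Now suppose $\|p\|\le1$. Expanding $e^{i\omega p}$ at $\omega=2\delta$ gives $|\langle y,p\rangle_\nu|\le2\delta$. Moreover,
$$|t|=\frac2\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega,\qquad|\langle y,1-\cos\omega p\rangle_\nu|\le\min\{2\delta^2,\omega^2/2\}.$$
Together these give $|\langle y,|p|\rangle_\nu|\le4\delta/\pi$. Since $p_+=(p+|p|)/2$, we conclude that $\gamma_k\le2\delta$.

Finally, $s=(x_d)_++\sum_bz_b$ has degree at most $k+1$ on the cube, and
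$$y=1-2s_++4\sum_{j=1}^B(-1)^{j+1}(s-j)_+ .$$
Pairing this identity with $y$ gives $1\le Cd^2\gamma_{k+1}$. Together with $z_b=(\sum_{i\in\text{block }b}x_i-k)_+$, it also gives the three-layer network. ∎

## Appendix D. Supplementary Materials for Section 7

### D.1 Proof of Theorem 12

For $L=2$, the argument at the end of Appendix C.1 applies unchanged.

For $L\ge4$, the last two hidden layers initially have zero pre-activations, and $f_0=0$. The gradients with respect to $A$ and $\Xi^{(L-2)}$ are then multiples of $\mathcal E_x\{y\}=0$. Every other gradient contains the factor $\Xi^{(L-2)}=0$. Near the initial state, the same expressions bound the gradient norm by $C$ times the $L^2$ distance from that state. By Grönwall's inequality, the flow never moves.

For $L=3$, write $\phi_t(x)=\sigma(Z_t\cdot x)$, viewed as an element of $L^2$ over the first-layer neurons. Let $u_t$ be the incoming weights of a second-layer neuron, viewed in the same space, and let $s_t=\langle u_t,\phi_t\rangle$. Then $u_0=0$, $f_t=\mathbb E[A_t\sigma(s_t)]$, and
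$$\dot u_t=A_t\,\mathcal E_x\{(y-f_t)\sigma'(s_t)\phi_t\},\qquad\dot A_t=\mathcal E_x\{(y-f_t)\sigma(s_t)\}.$$

Affine functions $p,p'$ of norm at most $1$ are bounded by $\sqrt{d+1}$. Hence (S2) and (10) give
$$|\langle y,p_+p'_+\rangle_\nu|\le\varepsilon+(d/\varepsilon)^C\gamma_1\qquad\text{for all }\varepsilon\le1/2 .$$
Optimizing over $\varepsilon$ bounds the left side by $\eta=Cd^C\gamma_1^c$. We may assume that $\eta$ is small, since otherwise the claim follows from $T_L^{\rm MF}\ge1$. By Assumption 1, whenever $\mathbb E|Z_t-Z_0|^2\le1$ and $v,v'$ are unit vectors,
$$|\mathcal E_x\{y\langle v,\phi_t\rangle\}|+|\mathcal E_x\{y\langle v,\phi_t\rangle\langle v',\phi_t\rangle\}|\le C\eta .\tag{11}$$

Put $\rho=\eta^{1/3}$. Consider the initial time interval on which $|u_t|\le\rho$ and $|A_t|\le2$ almost surely, and $\mathbb E|Z_t-Z_0|^2\le1$. On this interval, $|s_t|\le C\rho$. Expanding $\sigma$ to second order at zero and using (11) gives
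$$\langle y,f_t\rangle_\nu\le C\rho^3 .$$
Since $\mathcal R(f_t)\le\mathcal R(0)$, it follows that $\|f_t\|\le C\rho^{3/2}$.

Expanding $\sigma$ and $\sigma'$ to first order in the equations of motion then gives $|\dot u_t|+|\dot A_t|\le C\rho^{3/2}$. Also, (1) holds for this flow and gives $\mathbb E|Z_t-Z_0|^2\le Ct\rho^3$.

The interval therefore has length at least $c\rho^{-1/2}$, and during it the risk falls by at most $C\rho^3$. Hence $T_3^{\rm MF}\ge c\,\eta^{-1/6}$. ∎
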